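# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR SEMI-REGENERATIVE IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the central limit theorem of Calvin, Glynn, and Nakayama for the semi-regenerative importance-sampling estimator of the expected reward earned before a Markov chain enters a given set. The hypotheses are theirs: an irreducible, positive-recurrent chain on a countable space, a non-negative reward, a finite return set, an absolutely continuous change of measure whose trajectories terminate, and finite second moments. One exact identity for characteristic functions handles both the dependence between trajectories and the random sample sizes. The proof invokes no other central limit theorem, maximal inequality, or decomposition into regenerative cycles. It also covers standard simulation and stratification.

## 1 INTRODUCTION

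Importance sampling makes a rare event easier to observe by simulating under a different law and reweighting the output (Glynn and Iglehart 1989). The weights tend to become more variable as paths get longer, so it is useful to apply them to short pieces of a path. The semi-regenerative method obtains such pieces, called *trajectories*, by cutting the path of a Markov chain at its visits to a finite set $A$.

Calvin, Glynn, and Nakayama (2001), hereafter CGN, use this method to estimate the expected reward earned before the chain enters a set $S_0$. Their main result, Theorem 7, is a central limit theorem (CLT) for the importance-sampling estimator. It is stated there without proof, and the method is developed at length in Calvin, Glynn, and Nakayama (2006). Related CLTs for finite chains without importance sampling appear in Cheikhi and Russo (2023), Cheng and Weare (2024), and Gavrilopoulos, Trevezas, and Votsi (2026).

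The difficulty is that the number of trajectories leaving a state is random and depends on the very trajectories being averaged. There are two usual remedies. One extracts independent samples from the chain and then replaces the random sample sizes by deterministic ones (Anscombe 1952; Billingsley 1961). The other appeals to a martingale CLT (Brown 1971; McLeish 1974).

We instead divide the complex exponential of each observation by its conditional mean. The product of these ratios has mean one. This device is classical: it underlies the identity of Wald (1944) and the principle of conditioning (Jakubowski 1986), and similar products drive the proofs of the martingale CLT. The simplification comes from the finiteness of $A$. The normalizing factor is the exponential of a linear combination of the visit frequencies, so it is bounded, and it converges when they do. Bounded convergence then finishes the argument.

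Section 2 sets up the model. Section 3 treats averages with random sample sizes. Section 4 deduces the main theorem and its two companions, numbered 5, 7, and 8 as in CGN. Section 5 compares the proof with earlier arguments.

## 2 MATHEMATICAL FRAMEWORK

Consider a Markov chain $X=\{X_j:j\ge0\}$ with a countable state space $S$, and write $P_x$ and $E_x$ for probability and expectation when $X_0=x$.

**Assumption 1.** *The chain $X$ is irreducible and positive recurrent.*

Given a reward $f:S\to[0,\infty)$ and a nonempty set $S_0\subset S$, put $\Gamma=\inf\{j\ge0:X_j\in S_0\}$ and

$$\eta(x)=E_x\Bigg[\sum_{j=0}^{\Gamma-1}f(X_j)\Bigg].$$

The quantity to be estimated is the column vector $\eta=(\eta(x):x\in A)$.

**Assumption 2.** *The set $A=\{x_1,\ldots,x_d\}\subset S$ is finite, nonempty, and disjoint from $S_0$.*

Let $T_0<T_1<\cdots$ be the times at which $X$ is in $A$, and write $T=T_1$. The $k$th trajectory is $(X_j:T_{k-1}\le j\le T_k)$. By the strong Markov property, the states $X_{T_k}$ form a Markov chain with transition matrix $R(x,y)=P_x(X_T=y)$. This matrix is irreducible, because a possible path of $X$ from $x$ to $y$, read at its visits to $A$, is a possible path for $R$. Like every finite irreducible stochastic matrix, $R$ has a unique stationary distribution, with positive entries. Call it $\nu$.

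For a trajectory starting at $x\in A$, and for $y\in A$, define

$$B(x)=\sum_{j=0}^{\min(T,\Gamma)-1}f(X_j),\qquad \phi(x,y)=\mathbf 1(X_T=y,\ \Gamma>T).$$

Let $b(x)$ and $K(x,y)$ be their means under $P_x$, and let $M=I-K$.

**Proposition 1.** *If Assumptions 1 and 2 hold and $b$ is finite, then $M$ has an inverse $J$, and $\eta=Jb$.*

*Proof.* Recurrence and irreducibility make $\Gamma$ finite almost surely. Since $T_m\ge m$, the strong Markov property gives

$$K^m(x,y)=P_x(X_{T_m}=y,\ \Gamma>T_m)\le P_x(\Gamma>m)\to0.$$

Hence $Kz=z$ forces $z=0$, so $M$ is invertible, and $\sum_{m<r}K^m=J(I-K^r)\to J$. By the strong Markov property again, the reward earned at times $T_m\le j<\min(T_{m+1},\Gamma)$ has mean $(K^mb)(x)$. Summing these non-negative terms over $m\ge0$ gives $\eta=Jb$. ∎

We write $\xrightarrow{\mathcal D}$ for convergence in distribution as $n\to\infty$, and $\mathcal N(0,\Sigma)$ for a possibly degenerate normal law. Besides bounded convergence, we use three textbook facts (Billingsley 1995, Sections 25, 26, and 29).

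- *Taylor expansion.* If $Y$ has mean zero and finite covariance matrix $\Sigma$, then $E[e^{\mathrm iu\,t\cdot Y}]=1-u^2t^\top\Sigma t/2+o(u^2)$ as $u\to0$, for each vector $t$.
- *Lévy's continuity theorem.* If the characteristic functions of random vectors $U_n$ converge pointwise to that of $U$, then $U_n\xrightarrow{\mathcal D}U$.
- *Slutsky's lemma.* If $U_n\xrightarrow{\mathcal D}U$ and random matrices $V_n$ converge in probability to a constant $V$, then $V_nU_n\xrightarrow{\mathcal D}VU$.

Empty averages and inverses of singular matrices are set to zero. They occur below only with probability tending to zero, so this convention does not affect any limit.

## 3 AVERAGES WITH RANDOM SAMPLE SIZES

Fix a finite set of *labels*. To each label $s$ attach a distribution $F_s$ on a Euclidean space, with mean $\mu_s$ and finite covariance matrix $\Sigma_s$. For each budget $n$, an experiment produces labelled observations $(s_1,Y_1),\ldots,(s_m,Y_m)$, where $m\le n$ is nonrandom. The experiment may depend on $n$, but the $F_s$ may not. We require that, for each $k$,

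$$Y_k\text{ has conditional law }F_{s_k}\text{ given }s_1,Y_1,\ldots,s_{k-1},Y_{k-1},s_k.\tag{1}$$

Let $H_n(s)$ be the number of observations with label $s$, and let $\bar Y_n(s)$ be their average. Results like the following are known in the theory of adaptive allocation (Melfi and Page 2000; Étoré and Jourdain 2010). We prove it directly.

**Proposition 2.** *Suppose that (1) holds and that, for each $s$, $H_n(s)/n$ converges in probability to a constant $h_s>0$. Then the vectors $n^{1/2}(\bar Y_n(s)-\mu_s)$ converge jointly in distribution to independent $\mathcal N(0,\Sigma_s/h_s)$ vectors.*

*Proof.* After subtracting the means, we may assume that every $\mu_s=0$. Fix a vector $t_s$ for each label, and put

$$Z_n(s)=n^{-1/2}\sum_{k:\,s_k=s}Y_k,\qquad \Theta_n=\sum_s t_s\cdot Z_n(s).$$

Take logarithms in the Taylor expansion. For large $n$, the characteristic function of $F_s$ at $n^{-1/2}t_s$ then equals $e^{-c_{n,s}/n}$, for complex constants $c_{n,s}\to c_s=t_s^\top\Sigma_st_s/2$. Thus each of the bounded random variables

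$$\exp\big(\mathrm i\,n^{-1/2}\,t_{s_k}\cdot Y_k+c_{n,s_k}/n\big),\qquad k=1,\ldots,m,$$

has mean one under the conditioning in (1). Multiplying them and conditioning successively, from $k=m$ down to $k=1$, gives

$$E\big[e^{\mathrm i\Theta_n}e^{C_n}\big]=1,\qquad\text{where } C_n=\sum_s c_{n,s}\frac{H_n(s)}{n}.\tag{2}$$

Since $0\le H_n(s)/n\le1$, the $C_n$ are bounded by a constant. They converge in probability to $C=\sum_sc_sh_s$. By (2) and bounded convergence,

$$\big|e^{C}E[e^{\mathrm i\Theta_n}]-1\big|\le E\big|e^{C}-e^{C_n}\big|\to0.$$

So $E[e^{\mathrm i\Theta_n}]\to\prod_s\exp(-h_st_s^\top\Sigma_st_s/2)$. By Lévy's theorem, the $Z_n(s)$ converge jointly to independent $\mathcal N(0,h_s\Sigma_s)$ vectors. Now apply Slutsky's lemma to $n^{1/2}\bar Y_n(s)=(n/H_n(s))Z_n(s)$. ∎

The hypothesis on $H_n(s)$ will come from the weak law for finite chains. We include a standard proof for completeness.

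**Proposition 3.** *Let $\{W_k\}$ be a finite Markov chain with irreducible transition matrix $\Pi$, stationary distribution $\alpha$, and any initial law. Then the empirical distribution $\alpha_m$ of $W_0,\ldots,W_{m-1}$ converges in probability to $\alpha$.*

*Proof.* Let $e(x)$ be the unit row vector at $x$. The vectors $D_k=e(W_k)-e(W_{k-1})\Pi$ are bounded and have mean zero given the past. They are therefore orthogonal, and $E|\sum_{k=1}^mD_k|^2=O(m)$. Hence

$$\alpha_m(I-\Pi)=\frac1m\Big(\sum_{k=1}^mD_k+e(W_0)-e(W_m)\Big)\to0$$

in probability. On the compact set of probability vectors, the continuous function $p\mapsto|p(I-\Pi)|$ vanishes only at $\alpha$. It is thus bounded away from zero outside each neighborhood of $\alpha$, which proves the claim. ∎

## 4 THE SEMI-REGENERATIVE METHOD

Each estimator in this section solves an empirical version of $M\eta=b$. Its error is given by the residual identity familiar from least squares; see Tu and Recht (2019) for its use with value functions.

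**Proposition 4.** *Under the hypotheses of Proposition 1, if $n^{1/2}(\hat M_n-M,\ \hat b_n-b)\xrightarrow{\mathcal D}(G,g)$, then*

$$n^{1/2}(\hat M_n^{-1}\hat b_n-\eta)\xrightarrow{\mathcal D}J(g-G\eta).$$

*Proof.* The hypothesis implies that $\hat M_n\to M$ in probability. So $\hat M_n$ is invertible with probability tending to one, and $\hat M_n^{-1}\to J$ in probability. Whenever $\hat M_n$ is invertible, $M\eta=b$ gives

$$\hat M_n^{-1}\hat b_n-\eta=\hat M_n^{-1}\big[(\hat b_n-b)-(\hat M_n-M)\eta\big].$$

Multiply by $n^{1/2}$ and apply Slutsky's lemma. ∎

### 4.1 Standard Simulation

Simulate $n$ consecutive trajectories of $X$, from any initial law. Let $b_n(x)$ and $K_n(x,y)$ be the averages of $B(x)$ and $\phi(x,y)$ over the trajectories that start at $x$. The estimator is $\eta_n=(I-K_n)^{-1}b_n$.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $E_x[B(x)^2]<\infty$ for every $x\in A$. Then $n^{1/2}(K_n-K,\ b_n-b)$ has a centered normal limit $(N_1,N_2)$, and*

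$$n^{1/2}(\eta_n-\eta)\xrightarrow{\mathcal D}JN_1\eta+JN_2.$$

*The $k$th coordinate of this limit is centered normal with variance*

$$\sigma_k^2=\sum_{i=1}^d\frac{J(x_k,x_i)^2}{\nu(x_i)}\,\mathrm{Var}\Big(B(x_i)+\sum_{j=1}^d\phi(x_i,x_j)\eta(x_j)\Big).$$

*Proof.* Label each trajectory by its initial state $x$, and observe $(\phi(x,\cdot),B(x))$. The strong Markov property gives (1), and Proposition 3 gives $h_x=\nu(x)$. Proposition 2 yields the limit $(N_1,N_2)$, in which the pairs $(N_1(x,\cdot),N_2(x))$ are independent. Each pair has the covariance matrix of the corresponding observation, divided by $\nu(x)$. Apply Proposition 4 with $(G,g)=(-N_1,N_2)$, and add the variances of the independent terms. ∎

Expanding the variance gives formula (7) of CGN.

### 4.2 Importance Sampling

For $x\in A$, let $P_{x,T}$ be the law of a trajectory of $X$ from $x$. Let $P^*_{x,T}$ be another law, with expectation $E^*_{x,T}$, on the finite paths that start at $x$ and end at their first return to $A$. It need not be Markovian. (That trajectories terminate under this law is implicit in CGN, whose estimator is otherwise undefined.)

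**Assumption 3.** *$P_{x,T}\ll P^*_{x,T}$ for every $x\in A$.*

This is the standing Assumption 4 of CGN. Define

$$L(x)=\frac{dP_{x,T}}{dP^*_{x,T}},\qquad \psi(x,y)=\mathbf 1(x=y)-\phi(x,y),\qquad \Phi(x,y)=P^*_{x,T}(X_T=y).$$

The moment conditions we need are

$$E_x[B(x)^2]<\infty\quad\text{and}\quad E^*_{x,T}[\psi(x,x)L(x)^2]<\infty,\qquad x\in A.\tag{3}$$

CGN impose the second condition for all entries $\psi(x,y)$, but the diagonal entries suffice.

**Proposition 6.** *Under Assumptions 1–3 and (3), the matrix $\Phi$ is irreducible. Moreover, under $P^*_{x,T}$ the vector $\psi(x,\cdot)L(x)$ has mean $M(x,\cdot)$ and finite second moments.*

*Proof.* By Assumption 3, $R(x,y)>0$ implies $\Phi(x,y)>0$, so $\Phi$ inherits irreducibility from $R$. The definition of $L$ gives $E^*_{x,T}[\psi(x,y)L(x)]=E_x[\psi(x,y)]=M(x,y)$. At most one of the indicators $\phi(x,y)$, $y\in A$, is nonzero. Hence $\psi(x,y)^2\le\psi(x,x)$ for all $y$, and (3) bounds the second moments. ∎

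Let $\rho$ be the stationary distribution of $\Phi$. Let $v_i$ be the variance of $B(x_i)$ under $P_{x_i}$, and let $\Delta_i^*$ be the covariance matrix of $\psi(x_i,\cdot)L(x_i)$ under $P^*_{x_i,T}$.

Fix $0<\delta<1$ and generate two independent paths.

- The first consists of $\lfloor\delta n\rfloor$ consecutive trajectories of $X$, from any initial law. Let $b_n'(x)$ be the average of $B(x)$ over those that start at $x$.
- The second starts in $A$ and consists of $\lfloor(1-\delta)n\rfloor$ trajectories. Each is drawn afresh from $P^*_{x,T}$, where $x$ is the current state. Let $M_n^*(x,y)$ be the average of $\psi(x,y)L(x)$ over those that start at $x$.

The estimator is $\eta^*_{n,\delta}=(M_n^*)^{-1}b_n'$. We can now prove the main theorem.

**Theorem 7.** *Under Assumptions 1–3 and (3),*

$$n^{1/2}(M_n^*-M,\ b_n'-b)\xrightarrow{\mathcal D}(N_1^*,N_2'),\tag{4}$$

*where $N_1^*$ and $N_2'$ are independent and centered normal, and*

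$$n^{1/2}(\eta^*_{n,\delta}-\eta)\xrightarrow{\mathcal D}JN_1^*\eta+JN_2'.\tag{5}$$

*For $1\le k\le d$, the $k$th coordinate of this limit is centered normal with variance*

$$\sigma_{k,*}^2=\sum_{i=1}^dJ(x_k,x_i)^2\left[\frac{v_i}{\delta\nu(x_i)}+\frac{\eta^\top\Delta_i^*\eta}{(1-\delta)\rho(x_i)}\right].\tag{6}$$

*Proof.* List the trajectories of the first path and then those of the second. There are at most $n$ in all. To a trajectory starting at $x_i$, assign a label and an observation as follows.

| Path | Label | Observation | Mean | Covariance | $h_s$ |
|---|---|---|---|---|---|
| first | $(i,1)$ | $B(x_i)$ | $b(x_i)$ | $v_i$ | $\delta\nu(x_i)$ |
| second | $(i,2)$ | $\psi(x_i,\cdot)L(x_i)$ | $M(x_i,\cdot)$ | $\Delta_i^*$ | $(1-\delta)\rho(x_i)$ |

Condition (1) holds on the first path by the strong Markov property. It holds on the second by construction and the independence of the paths. The moments are supplied by (3) and Proposition 6. On the two paths, the initial states of successive trajectories form Markov chains with matrices $R$ and $\Phi$, so Proposition 3 gives the last column.

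Proposition 2 now yields (4). It also shows that the $d$ entries of $N_2'$ and the $d$ rows of $N_1^*$ are mutually independent, with

$$N_2'(x_i)\sim\mathcal N\Big(0,\frac{v_i}{\delta\nu(x_i)}\Big),\qquad N_1^*(x_i,\cdot)\sim\mathcal N\Big(0,\frac{\Delta_i^*}{(1-\delta)\rho(x_i)}\Big).$$

By Proposition 4, the left side of (5) converges to $J(N_2'-N_1^*\eta)$. This proves (5), since $(-N_1^*,N_2')$ and $(N_1^*,N_2')$ have the same law. Finally, the coordinates of $N_1^*\eta+N_2'$ are independent centered normals whose variances are the brackets in (6). Multiplying by $J$ gives (6). ∎

### 4.3 Importance Sampling and Stratification

Choose positive weights with $\sum_{i=1}^d(p_i+q_i)=1$. For each $i$, draw $\lfloor p_in\rfloor$ trajectories from $P_{x_i,T}$ and $\lfloor q_in\rfloor$ from $P^*_{x_i,T}$, all independently. Average $B(x_i)$ over the former to get $\dot b_n(x_i)$, and average $\psi(x_i,\cdot)L(x_i)$ over the latter to get $\dot M_n(x_i,\cdot)$. The estimator is $\dot\eta_n=\dot M_n^{-1}\dot b_n$.

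**Theorem 8.** *Under Assumptions 1–3 and (3), $n^{1/2}(\dot\eta_n-\eta)$ converges in distribution to a centered normal vector whose $k$th coordinate has variance*

$$\dot\sigma_k^2=\sum_{i=1}^dJ(x_k,x_i)^2\left[\frac{v_i}{p_i}+\frac{\eta^\top\Delta_i^*\eta}{q_i}\right].$$

*Proof.* Repeat the proof of Theorem 7. The labels are now deterministic, (1) holds by independence, and the entries in the last column of the table become $p_i$ and $q_i$. ∎

## 5 COMPARISON WITH EARLIER ARGUMENTS

The linear equation for $\eta$, the convergence of the visit frequencies, and the linearization in Proposition 4 are routine. The saving lies in the proof of the joint limit (4), for which there are three established routes. We have not consulted the proofs in Calvin, Glynn, and Nakayama (2006), so the comparison is with these routes and not with that text.

*Reduction to independent samples.* One can cut the path into regenerative cycles, or realize it from an independent sequence of draws at each state (Billingsley 1961; Su, Banerjee, and Klabjan 2025). One then applies the classical CLT and shows that the random sample sizes can be replaced by deterministic ones, usually with a maximal inequality or Anscombe's theorem. Identity (2) holds exactly at the random sample sizes, so neither the construction nor the replacement is needed.

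*Martingale limit theory.* One can verify convergence of the conditional variances and a Lindeberg condition, and then cite a martingale CLT, as Étoré and Jourdain (2010) do for adaptive stratification. The work then sits in the cited theorem. Its usual proofs control a sum of random Taylor remainders and use truncation or stopping to control the normalizing product. In Proposition 2 there is one deterministic expansion per label, and the normalizing factor is bounded because $H_n(s)\le n$.

*Citing a CLT for Markov chains.* Tu and Recht (2019) and Gavrilopoulos, Trevezas, and Votsi (2026) obtain related results from a CLT for additive functionals or for the empirical transition matrix. The analogue of (4) is then imported, whereas here it is proved.

Finally, Theorem 7 contains the classical CLT for any non-negative discrete random variable $\xi$ with finite variance. To see this, let the chain move from a state $w$ to a random state whose reward is distributed as $\xi$, then to a state $z$, and then back to $w$. Take $A=\{w\}$, $S_0=\{z\}$, $f(w)=0$, and no change of measure. Then $M_n^*=1$, and $\eta^*_{n,\delta}$ is the mean of $\lfloor\delta n\rfloor$ independent copies of $\xi$. The textbook proof of this special case already uses the Taylor expansion and Lévy's theorem. Proposition 2 adds to it only identity (2), bounded convergence, and Slutsky's lemma.
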